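# Line Search Cannot Remove the √n from EIQP: Lower Bounds for the Homogeneous Method with the Nonlinear Slack Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EIQP solver of Wu, Xiao, and Braatz treats a convex quadratic program (QP) with $n$ constraints in about $2.414\sqrt n\log(n/\epsilon)$ predetermined Newton steps. This article asks how much adaptive steps can save if its homogeneous formulation, initial point, and nonlinear slack update are kept. On an explicit QP, every choice of centering parameters and step lengths in $[0,1]$ needs more than $\frac12\sqrt{n+1}\log(n/\epsilon)$ steps, even when only positivity of the iterates is required. Under wide-neighborhood conditions, $\Omega(\sqrt n)$ steps are needed on *every* strictly convex QP that has well-scaled data, solution, and interior point, and fixed fractions of active and inactive bounds. For every QP with a unique KKT point and $\nu\ge1$ degenerate indices, the optimal linear rate in wide neighborhoods is exactly $(1+1/\sqrt{\nu+1})^{-2}$. A related rate bound holds for infeasible strictly convex QPs. All four bounds come from the single complementarity pair that homogenization adds.

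## I. Introduction

A real-time controller must receive the answer of its QP solver before the next sample. For this purpose, EIQP [1] applies full Newton steps to the homogeneous model of Andersen and Ye [2]. It reaches complementarity gap $\epsilon$ after exactly

$$\mathcal N=\left\lceil\frac{\log((n+1)/\epsilon)}{-\log(1-0.414213/\sqrt{n+1})}\right\rceil$$

iterations, whatever the data.

This count is exact because the schedule is fixed, so it does not show that so many iterations are necessary. Adaptive interior-point methods (IPMs) usually run far below their $O(\sqrt n)$ guarantees. For box-constrained QP, an adaptive predictor–corrector method keeps such a certificate and has observed iteration counts of order $\log n$ or $n^{1/4}$ [3]. One would expect a line search to do the same for EIQP. This article shows that it cannot, even on well-conditioned problems.

### A. Related work

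The classical iteration lower bounds use specially constructed linear programs (LPs). Todd and Ye [4] force long-step primal–dual methods to take $\Omega(n^{1/3})$ steps. Redundant Klee–Minty cubes give $\sqrt n$ up to logarithmic factors for methods that follow the central path closely [5], and $n^{1/2-\delta}$ for a predictor–corrector variant [6]. Exponential lower bounds hold for data of exponential bit length [7]. These results concern other algorithms and say nothing about an ordinary given instance.

For monotone linear complementarity problems (LCPs), Monteiro and Wright [8] showed that a lack of strict complementarity prevents superlinear convergence of a broad class of first-order IPMs. Section IV builds on their idea of tracking the degenerate coordinates. In the homogeneous model the obstruction is much stronger, since the best rate tends to one as the degeneracy grows.

The nonlinear slack update comes from [9] and [2]. The proof of [1, Lemma 12] computes its remainder, finds that only the last entry is nonzero, and uses this for an upper bound. That computation is the starting point of the lower bounds below. Solvers that update all slacks linearly, such as Clarabel [10], are not covered.

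### B. Contributions

The step rules and neighborhoods are specified in Definition 1. This article

1. proves that no choice of centering parameters and step lengths in $[0,1]$ improves the worst-case count $\mathcal N$ by more than a factor $4.83$, apart from four iterations (Theorem 1);
2. proves an $\Omega(\sqrt n)$ bound, under wide-neighborhood conditions, for each QP that is regular in the sense of Definition 2 (Theorem 2);
3. determines the optimal linear rate in wide neighborhoods for each degenerate QP with a unique KKT point (Theorem 3);
4. bounds the rate of balanced runs on each infeasible strictly convex QP by a quantity determined by the constraint matrix and the neighborhood (Theorem 4).

Section V shows that some of these instances need only $O(\log(n/\epsilon))$ steps once the last pair is reweighted.

### C. Notations

The all-ones vector is $e$, the entrywise product is $\odot$, and $\mathrm{col}$ stacks vectors. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|z\|_H^2=z^\top Hz$. Scalar functions act entrywise. A superscript $+$ marks the next iterate. Logarithms are natural, arithmetic is exact, and $N=n+1$.

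## II. Problem formulations

### A. KKT condition and homogeneous LCP

Consider

$$\min_z\ \tfrac12z^\top Qz+c^\top z\quad\text{s.t.}\quad Az\ge b,\ z\ge0,\tag{1}$$

with $Q=Q^\top\succeq0$, $A\in\mathbb R^{n_b\times n_z}$, $n_b\ge0$, and $n=n_z+n_b$. For a scaling factor $\sigma\ge1$, put

$$M=\frac1\sigma\begin{bmatrix}Q&-A^\top\\A&0\end{bmatrix},\qquad q=\frac1\sigma\begin{bmatrix}c\\-b\end{bmatrix},\qquad H=\frac Q\sigma .$$

EIQP takes $\sigma$ to be the largest of $1$, the entries of $Me+q$, and $-e^\top Me-e^\top q$, all evaluated before scaling. A KKT point is a vector $x^*=\mathrm{col}(z^*,y^*)\ge0$ with $s^*=Mx^*+q\ge0$ and $x^*\odot s^*=0$.

The homogeneous model uses $\bar x=\mathrm{col}(x,\tau)$, $\bar s=\mathrm{col}(s,\kappa)$, and

$$\psi(\bar x)=\mathrm{col}\big(Mx+q\tau,\ -x^\top Mx/\tau-q^\top x\big).$$

Write $x=\mathrm{col}(\tau z,y)$ and $s=\mathrm{col}(v,w)$. Thus $z$ always denotes the candidate solution of (1) after division by $\tau$. Direct calculation (see [1, Lemmas 3 and 8]) gives

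$$\begin{gathered}\bar x^\top\psi(\bar x)=0,\qquad \bar x^\top\nabla\psi(\bar x)=-\psi(\bar x)^\top,\qquad\nabla\psi(\bar x)\bar x=\psi(\bar x),\\ (\bar x^+)^\top\nabla\psi(\bar x)\bar x^+=(\tau^+)^2\|z^+-z\|_H^2 .\end{gathered}\tag{2}$$

### B. Runs with adaptive steps

At a positive pair $(\bar x,\bar s)$, let

$$u=\bar x\odot\bar s,\qquad\mu=e^\top u/N,\qquad\bar r=\bar s-\psi(\bar x).$$

The gap is $N\mu$, and $u_N=\tau\kappa$. A *step with target* $t\in\mathbb R^N$ sets $\mu^+=e^\top t/N$, solves

$$d_s-\nabla\psi(\bar x)d_x=-(1-\mu^+/\mu)\bar r,\qquad\bar x\odot d_s+\bar s\odot d_x=t-u,\tag{3}$$

and updates

$$\bar x^+=\bar x+d_x,\qquad\bar s^+=\psi(\bar x^+)+(\mu^+/\mu)\bar r.\tag{4}$$

**Definition 1.** A *run* is a sequence of steps from $(e,e)$ with positive iterates and $\mu^+\le\mu$. For $0<\beta\le1$, a run is

- *standard* if each target is $t=(1-\alpha)u+\alpha\gamma\mu e$ for some $\alpha,\gamma\in[0,1]$;
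- *$\beta$-wide* if $u\ge\beta\mu e$ at every iterate;
- *$\beta$-balanced* if it is $\beta$-wide and each step has $t\ge0$ and $\max(u_N,t_N)\le\mu/\beta$.

A run is *wide* if it is $\beta$-wide for some $\beta>0$.

A standard step is the step of [1] with centering parameter $\gamma$, residual parameter $1-\gamma$, and step length $\alpha$. The parameters may vary between steps and may depend on complete knowledge of the problem. Largest-step, long-step, and Mizuno–Todd–Ye rules are all included, with each Newton step counted once.

A standard run in the neighborhood $\beta\mu e\le u\le\mu e/\beta$ is $\beta$-balanced. Balanced runs may also use other search directions.

One convergence result is needed [1, Lemmas 11 and 12]. For $0<\delta<\sqrt2-1$, the choice $\alpha=1$, $\gamma=1-\delta/\sqrt N$ gives an infinite run with

$$\|u-\mu e\|\le\delta\mu.\tag{5}$$

EIQP is the case $\delta=0.414213$.

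### C. Basic identities

Let $\bar r^0=e-\psi(e)$. Let $\mathcal F$ be the set of positive pairs with $\mu\le1$ and $\bar r=\mu\bar r^0$.

**Lemma 1** (cf. [1], [2]). *In a run, $\mu^+$ is the average of $u^+$, and all iterates lie in $\mathcal F$. On $\mathcal F$ we have $\bar x^\top\bar r^0=N$.*

*Proof.* By (2), $\bar x^\top\bar r=N\mu$, which proves the last claim. Multiplying the first equation of (3) by $\bar x^\top$ and summing the second gives

$$\bar x^\top d_s+\psi(\bar x)^\top d_x=N(\mu^+-\mu)=\bar x^\top d_s+\bar s^\top d_x.$$

Hence $\bar r^\top d_x=0$. Now (4) gives $(\bar x^+)^\top\bar s^+=N\mu^+$ and $\bar r^+/\mu^+=\bar r/\mu$. ∎

For a step, define

$$\rho_i=\frac{\bar x_i^+}{\bar x_i},\qquad\omega_i=\frac{u_i+t_i}{2\sqrt{u_i}},\qquad\Delta=(\tau^+)^2\|z^+-z\|_H^2.$$

**Lemma 2.** *For $i\le n$,*

$$x_i^+s_i+x_is_i^+=u_i+t_i,\qquad u_i^+=\rho_i(u_i+t_i)-\rho_i^2u_i\le\omega_i^2.\tag{6}$$

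*For the last pair,*

$$u_N^++\Delta=\rho_N(u_N+t_N)-\rho_N^2u_N\le\omega_N^2.\tag{7}$$

*Proof.* By (2)–(4),

$$\bar s^+-(\bar s+d_s)=\psi(\bar x^+)-\nabla\psi(\bar x)\bar x^+.$$

The first $n$ entries of this vector vanish, and by (2) its inner product with $\bar x^+$ is $-\Delta$. The second equation of (3) reads $\bar x_i(\bar s+d_s)_i=u_i+t_i-\rho_iu_i$. This is the first equality in (6). Multiplying by $\rho_i$ gives the other two. Maximizing the quadratic over $\rho_i$ gives the inequalities. ∎

Equation (7) is the source of all the lower bounds. The movement $\Delta$ involves all $n_z$ variables, yet it is subtracted from the one product $\tau\kappa$, which must stay positive.

**Lemma 3.** *On $\mathcal F$, for every $\bar x'=\mathrm{col}(z',y',1)$,*

$$\bar x^\top\psi(\bar x')+\bar s^\top\bar x'+\tau\|z-z'\|_H^2=\mu(\bar r^0)^\top\bar x'.\tag{8}$$

*In particular,*

$$e^\top\bar x+e^\top\bar s+\tau\|z-e\|_H^2=N(1+\mu)\le2N.\tag{9}$$

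*If $x^*$ is a KKT point and $\Gamma=(\bar r^0)^\top\mathrm{col}(x^*,1)$, then*

$$x^\top s^*+s^\top x^*+\kappa+\tau\|z-z^*\|_H^2=\mu\Gamma.\tag{10}$$

*Proof.* In $\bar x^\top\psi(\bar x')+\psi(\bar x)^\top\bar x'$, the terms in $q$ and $A$ cancel, leaving $-\tau\|z-z'\|_H^2$. Substituting $\psi(\bar x)=\bar s-\mu\bar r^0$ gives (8). For (9), take $\bar x'=e$ and use $\bar x^\top\bar r^0=e^\top\bar r^0=N$. For (10), use $\psi(x^*,1)=\mathrm{col}(s^*,0)$. ∎

## III. Iteration lower bounds

### A. Worst-case iteration complexity

**Theorem 1.** *Consider $\min\{\frac12\|z\|^2:z\in\mathbb R^n,\ z\ge0\}$ with the EIQP scaling, which here is $\sigma=1$. Let $0<\epsilon<n$ and $1\le\Lambda\le N$. If a run has $t_N\le\Lambda\mu^+$ at every step and reaches gap at most $\epsilon$ in $K$ steps, then*

$$K>\frac{\log(n/\epsilon)}{2\log(1+\sqrt{\Lambda/N})}\ge\frac12\sqrt{\frac N\Lambda}\,\log\frac n\epsilon.$$

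*Every standard run satisfies the target condition with $\Lambda=1$, and therefore has $\mathcal N\le4.83K+4$.*

*Proof.* Here $\bar r^0=\mathrm{col}(0,N)$. Lemma 1 gives $\tau=1$ and $s=x=z$ throughout, so $N\mu=\|z\|^2+\kappa$. By (7),

$$\|z^+-z\|^2=t_N-\kappa^+\le\frac\Lambda N\big(\|z^+\|^2+\kappa^+\big)-\kappa^+\le\frac\Lambda N\|z^+\|^2.$$

Thus $\|z\|\le(1+\sqrt{\Lambda/N})\|z^+\|$, and

$$\epsilon>\|z^K\|^2\ge n\big(1+\sqrt{\Lambda/N}\big)^{-2K}.$$

In a standard step, $\kappa\le\mu$ implies $\kappa^+\le t_N\le\mu^+$. Since $\kappa=\mu$ initially, $\Lambda=1$ is valid by induction. Finally, $\mathcal N\le2.415\sqrt N\log(N/\epsilon)+1$ and $\sqrt N\log(N/n)\le1$, which gives the comparison. ∎

No neighborhood is assumed in Theorem 1, and the first $n$ entries of the target are restricted only through their sum.

### B. Every regular QP is slow

**Definition 2.** For $L\ge1$, problem (1) is *$L$-regular* if

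1. $Q\succeq I/L$, $\ \|Q\|,\|A\|\le L$, and $\|b\|,\|c\|\le L\sqrt n$;
2. it has a KKT point $x^*$ and a feasible point $\tilde z\ge e/L$, both of norm at most $L\sqrt n$;
3. the sets $Z=\{i:z_i^*=0\}$ and $B=\{i:z_i^*\ge1/L\}$ each have at least $n/L$ elements.

In this subsection the QP is $L$-regular and the run is $\beta$-wide with nonnegative targets. Put $\lambda=1/\sigma$ and $E=\|z-z^*\|$. Constants, including those hidden in $\lesssim$ and $\gtrsim$, depend only on $L$ and $\beta$.

The EIQP factor $\sigma$ can be of order $n$, and then the objective matters only once $\mu$ is of order $\lambda$. The next two lemmas show that $z$ is still far from $z^*$ at that level, and that $\tau$ stays bounded below afterwards.

**Lemma 4.** *There is $C_1\ge1$ such that every iterate satisfies the following, with $C_2=256L^2C_1/\beta$.*

*(i) If $E\le\sqrt n/(2L^2)$, then $\tau\le8L^2$.*

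*(ii) $\|v\|_1\le C_1(\mu+\lambda)n$.*

*(iii) If $\mu\le C_2\lambda$, then $\tau\gtrsim1$ and $E^2\lesssim n\mu/\lambda$.*

*Proof.* (i) We have $\|z\|_1\ge\|z^*\|_1-\sqrt nE\ge n/(2L^2)$, while (9) gives $\tau\|z\|_1\le4n$.

(ii) The first $n$ entries of $\bar r^0$ form a vector of norm $\lesssim\sqrt n$, and the last entry has magnitude $\lesssim n$. Hence $\Gamma\lesssim n$, and (10) gives

$$\sum_{i\in B}v_i+\lambda\tau E^2\lesssim\mu n.\tag{11}$$

If $E>\sqrt n/(2L^2)$, then (11) gives $\lambda\tau\lesssim\mu$. With (i), this shows that $\lambda\tau\lesssim\mu+\lambda$ in all cases.

Apply (8) to $\mathrm{col}(\tilde z,0,1)$, and write $g=Q\tilde z+c$:

$$\tilde z^\top v+\kappa+\lambda y^\top(A\tilde z-b)+\lambda\tau\big[g^\top(z-\tilde z)+\|z-\tilde z\|_Q^2\big]\lesssim\mu n.$$

The bracket is at least $-g^\top Q^{-1}g/4$, and $g^\top Q^{-1}g\lesssim n$. Therefore $\|v\|_1\lesssim(\mu+\lambda\tau)n\lesssim(\mu+\lambda)n$.

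(iii) Since $x_iv_i\ge\beta\mu$, the Cauchy–Schwarz inequality and (11) give

$$\tau\|z\|_1\ge\sum_{i\in B}x_i\ge\frac{\beta\mu|B|^2}{\sum_{i\in B}v_i}\gtrsim n.$$

Also by (11), $\tau E^2\lesssim n$, so

$$\tau\|z\|_1\le\tau\sqrt n(\|z^*\|+E)\lesssim(\tau+\sqrt\tau)n.$$

Hence $\tau\gtrsim1$, and (11) then bounds $E$. ∎

**Lemma 5.** *If $j$ is the first index with $\mu_j\le C_2\lambda$, then $E_j\gtrsim\sqrt n$.*

*Proof.* If $j=0$, then $z^j=e$ and $E_j^2\ge|Z|$. Let $j\ge1$. By Lemma 4(i) we may assume $\tau_j\le8L^2$. It then suffices to show $x_i^j\gtrsim1$ for a quarter of the indices in $Z$.

By (9), Lemma 4(ii), and Markov's inequality, at least a quarter of the $i\in Z$ satisfy all three bounds

$$x_i^{j-1}\le16L,\qquad v_i^{j-1}\le8LC_1\mu_{j-1},\qquad v_i^j\le4LC_1(\mu_j+\lambda).$$

Fix such an $i$. If $\mu_j\ge\lambda$, then $x_i^j\ge\beta\mu_j/v_i^j\ge\beta/(8LC_1)$. If $\mu_j<\lambda$, then

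$$v_i^{j-1}\ge\frac{\beta\mu_{j-1}}{16L}>16LC_1\lambda\ge2v_i^j.$$

By (6) and $t_i\ge0$, we have $x_i^j/x_i^{j-1}+v_i^j/v_i^{j-1}\ge1$. Hence $x_i^j\ge x_i^{j-1}/2\ge\beta/(16LC_1)$. ∎

**Theorem 2.** *For all $L\ge1$ and $\beta\in(0,1]$ there is $c_0>0$ with the following property. On any $L$-regular QP, consider either*

*(a) a $\beta$-balanced run with any $\sigma\ge1$, or*

*(b) a $\beta$-wide standard run with $1\le\sigma\le L$.*

*If $\mu_K\le c_0/\sigma$, then $K\ge c_0\sqrt n$. With the EIQP scaling, this condition on $\mu_K$ holds as soon as the gap is below a positive constant depending only on $L$ and $\beta$.*

*Proof.* Take $c_0\le1$, so that the index $j$ of Lemma 5 exists and $j\le K$. We first show that $\omega_N^2\lesssim\lambda$ at every step $k\ge j$.

In case (a), $\omega_N^2\le\mu_k/\beta^3\le C_2\lambda/\beta^3$. In case (b), (7) gives

$$\sqrt{u_N^+}\le\omega_N=\Big(1-\frac\alpha2\Big)\sqrt{u_N}+\frac\alpha2\,\frac{\gamma\mu}{\sqrt{u_N}}\le\max\big(\sqrt{u_N},\beta^{-1/2}\big).$$

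Induction from $u_N=1$ yields $\omega_N^2\le1/\beta\le L\lambda/\beta$.

By (7), $\lambda\tau_{k+1}^2\|z^{k+1}-z^k\|_Q^2\le\omega_N^2$. Lemma 4(iii) therefore gives

$$\|z^{k+1}-z^k\|\lesssim1\qquad(k\ge j).$$

Lemma 5 gives $E_j\gtrsim\sqrt n$, and Lemma 4(iii) gives $E_K\lesssim\sqrt{c_0n}$. For small $c_0$ we get $E_K\le E_j/2$, so $K-j\gtrsim\sqrt n$.

The last assertion holds because the EIQP factor satisfies $\sigma\lesssim n$ on regular problems. ∎

On each regular QP, the count $\mathcal N$ is thus within a factor $O(\log(n/\epsilon))$ of the best balanced run for that QP, for fixed $L,\beta$ and small $\epsilon$.

## IV. Asymptotic convergence rates

This section fixes a QP and any $\sigma\ge1$, and studies the coefficient of $\log(1/\epsilon)$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the QP and on $\sigma$.

### A. Exact rate for degenerate feasible QPs

Suppose that the KKT point $x^*$ is unique. Define

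$$J=\{i:x_i^*=s_i^*=0\},\qquad\nu=|J|,\qquad a=\Big(\sum_{i\in J}u_i\Big)^{1/2}.$$

**Lemma 6.** *As $\mu\to0$, the points of $\mathcal F$ converge uniformly to $(x,\tau,s,\kappa)=\frac N\Gamma(x^*,1,s^*,0)$. Uniformly over standard steps between points of $\mathcal F$,*

$$u_i^+=t_i+o(\mu)\quad(i\le n,\ i\notin J),\qquad u_N^+=t_N-\Delta+o(\mu),\tag{12}$$

$$(a^+)^2=\sum_{i\in J}t_i+\Delta+o(\mu),\qquad\Delta\ge(a-a^+)^2-o(\mu).\tag{13}$$

*Proof.* By (9), $\mathcal F$ is bounded. A limit point as $\mu\to0$ satisfies $s=Mx+q\tau$ and $x^\top s=0$. By (10), it also satisfies $x^\top s^*=s^\top x^*=\kappa=0$. Thus $(x+x^*)/(1+\tau)$ is a KKT point, and uniqueness gives $x=\tau x^*$ and $s=\tau s^*$. Lemma 1 gives $\tau\Gamma=N$.

It follows that $\rho_N\to1$, and that $\rho_i\to1$ when $x_i^*>0$. Since $0\le u_i,t_i\le N\mu$, equations (6) and (7) give (12) for these indices. When $s_i^*>0$, exchange the roles of $x_i$ and $s_i$ in (6). The first part of (13) follows from (12) and $e^\top u^+=e^\top t$.

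Put $D=\tau\|z-z^*\|_H$. Multiplying (10) by $\tau$ gives

$$\sum_{s_i^*>0}u_i\frac{\tau s_i^*}{s_i}+\sum_{x_i^*>0}u_i\frac{\tau x_i^*}{x_i}+u_N+D^2=\tau\Gamma\mu.$$

The fractions tend to $1$ and $\tau\Gamma\to N$, so $D^2=a^2+o(\mu)$. The triangle inequality gives $\sqrt\Delta\ge|\rho_ND-D^+|$, which proves the rest of (13). ∎

**Theorem 3.** *Suppose that (1) has a unique KKT point and $\nu\ge1$. Let*

$$\gamma_\nu=\Big(1+\frac1{\sqrt{\nu+1}}\Big)^{-2}.$$

*(i) Every infinite wide standard run satisfies $\liminf_k\mu_k^{1/k}\ge\gamma_\nu$.*

*(ii) For each $\gamma\in(\gamma_\nu,1)$, some wide standard run with full steps has $\mu_{k+1}=\gamma\mu_k$ for all large $k$.*

*Proof of (i).* Let the run be $\beta$-wide. We may assume $\mu_k\to0$. Both $t_N$ and $(a^+)^2$ are at most $N\mu^+$, so (12) and (13) give

$$\sqrt{\beta\mu}\le a\le2\sqrt{N\mu^+}+o(\sqrt\mu).$$

Hence $\mu^+/\mu$ is bounded away from zero, and every $o(\mu)$ term is $o(\mu^+)$.

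Let $F=\nu u_N-a^2$ and $P=\max(F,0)/\mu\in[0,\nu N]$. In (12) and (13) the centering terms cancel, leaving

$$F^+=(1-\alpha)F-(\nu+1)\Delta+o(\mu^+).$$

Since $(1-\alpha)\mu\le\mu^+$, we have $(1-\alpha)F\le P\mu^+$. Also $F^+\ge P^+\mu^+-(a^+)^2$. Therefore

$$P^+\le P+o(1),\qquad(\nu+1)\Delta\le(a^+)^2+\big(P-P^++o(1)\big)\mu^+.$$

The first inequality and the boundedness of $P$ imply $\sum_{k<K}|P_k-P_{k+1}|=o(K)$. The second, with (13) and $(a^+)^2\ge\beta\mu^+$, gives

$$(\nu+1)\Big(\frac{a_k}{a_{k+1}}-1\Big)^2\le1+\delta_k,\qquad\delta_k\ge0,\qquad\sum_{k<K}\delta_k=o(K).$$

Thus $\log(a_k/a_{k+1})\le\log(1+1/\sqrt{\nu+1})+\delta_k/2$. Sum over $k<K$ and use $\mu_K\ge a_K^2/N$. ∎

*Proof of (ii).* Put $\ell=\sqrt\gamma\in(\frac12,1)$ and

$$f(\zeta)=\frac12\Big(\frac\zeta\ell+\frac\ell\zeta\Big),\qquad\zeta_*=\frac\ell{\sqrt{2\ell-1}},\qquad\theta=\nu+1-\nu\zeta_*^2\le1.$$

The map $f$ fixes $\zeta_*$ and sends $[1,\zeta_*]$ into itself. On this interval, $0<f'\le(1-\ell)/\ell<1$. The condition $\gamma>\gamma_\nu$ is equivalent to $\theta>0$.

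Write $\xi=\sqrt{u_J}$, so that $a=\|\xi\|$. Let $\mathcal T$ be the set of points of $\mathcal F$ with

$$\mu\le\hat\mu,\qquad u\ge\tfrac\theta2\mu e,\qquad\|\xi/\sqrt\mu-\zeta e\|_\infty\le\delta\ \text{ for some }\zeta\in[1,\zeta_*].$$

We choose $\delta<\min(1-\ell,0.4)$ small, and then $\hat\mu$ small. Constants may now also depend on $\gamma$. By (5), some run with full steps enters $\mathcal T$. It remains to show that the full step with parameter $\gamma$ maps $\mathcal T$ into itself.

Consider a step from $\mathcal T$ with any length $\alpha\in[0,1]$ that produces a positive pair. Then

$$\omega_J=(1-\alpha)\xi+\alpha\hat\omega,\qquad\hat\omega=\ell\sqrt\mu\,f(\xi/\sqrt\mu),\qquad\ell\sqrt\mu\,e\le\omega_J\le\xi.$$

By (6), the terms of $\Xi=\sum_{i\in J}(\omega_i^2-u_i^+)$ are nonnegative. Since $\omega_i^2-t_i=(\omega_i-\xi_i)^2$, equation (13) gives

$$0\le\Xi=\|\omega_J-\xi\|^2-\Delta+o(\mu).\tag{14}$$

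Moreover $a^+\le\|\omega_J\|\le a$, so $\Delta\ge(a-\|\omega_J\|)^2-o(\mu)$. Both $\xi$ and $\omega_J$ make an angle $O(\delta)$ with $e$. Hence

$$\Xi\le2\big(\|\xi\|\|\omega_J\|-\xi^\top\omega_J\big)+o(\mu)=O(\delta^2)\mu+o(\mu).\tag{15}$$

For the last pair, (14) gives $\Delta\le\alpha\|\hat\omega-\xi\|^2+o(\mu)$, where

$$\|\hat\omega-\xi\|^2=\gamma\mu\big(\|f(\xi/\sqrt\mu)\|^2-\nu\big)\le\gamma\mu\big(1-\theta+O(\delta)\big).$$

By (12),

$$u_N^+\ge(1-\alpha)u_N+\alpha\gamma\mu\big(\theta-O(\delta)\big)-o(\mu).\tag{16}$$

By (12), (15), and (16), all products are at least $\gamma\theta\mu/4$, uniformly in these $\alpha$. By Lemma 6, $\tau^+$ stays bounded away from zero. As $\alpha$ increases from $0$ to $1$, the new pair therefore varies continuously and no entry can reach zero. So the full step is positive.

At $\alpha=1$, the same estimates give $u^+\ge\frac\theta2\mu^+e$ and

$$\big\|\xi^+/\sqrt{\mu^+}-f(\zeta)e\big\|_\infty\le\frac{1-\ell}\ell\,\delta+O(\delta^2)+o(1)\le\delta.$$

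The new pair lies in $\mathcal T$. ∎

The optimal coefficient of $\log(1/\epsilon)$ is therefore $1/\log(1/\gamma_\nu)$, which is asymptotic to $\sqrt\nu/2$.

### B. Infeasible QPs

For an infeasible QP, slow convergence needs no coincidence among $Q$, $c$, and $b$. Define

$$\pi(h)=\mathrm{col}(h,Ah/\sigma),\qquad\mathcal R=\{h:\pi(h)\ge0\}.$$

In this subsection, $J$ is the set of indices $i$ with $\pi(h)_i>0$ for some $h\in\mathcal R$, and $\nu=|J|$. This number depends only on $A$.

**Theorem 4.** *Suppose that $Q\succ0$, problem (1) is infeasible, and $\nu\ge1$. Every infinite $\beta$-balanced run satisfies*

$$\liminf_k\mu_k^{1/k}\ge\exp\Big(-\frac4{\beta\sqrt\nu}\Big).$$

*Proof.* We may assume $\mu_k\to0$. Let $r_z^0$ and $r_y^0$ be the first two blocks of $\bar r^0$. By Farkas' lemma there is $y_0\ge0$ with $A^\top y_0\le0$ and $b^\top y_0>0$. Multiplying $0<w=\tau(Az-b)/\sigma+\mu r_y^0$ by $y_0^\top$ gives $\tau=O(\mu)$. Then (9) gives $\|\tau z\|=O(\sqrt\mu)$.

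Put $p=\mathrm{col}(\tau z,w)$ and $m=\mathrm{col}(v,y)$, so that $u_i=p_im_i$ for $i\le n$. For every $h$,

$$\pi(h)^\top m=h^\top\big(\tau Hz+\tau c/\sigma+\mu r_z^0\big).\tag{17}$$

Taking a fixed $h\in\mathcal R$ with $\pi(h)_J>0$ shows that $m_J=O(\sqrt\mu)$.

Hoffman's bound [11] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Since $\pi(\tau z)=p+O(\mu)$, each iterate has an $h\in\mathcal R$ with $h=\tau z+O(\mu)$. The vector $\pi(h)=p+O(\mu)$ is supported on $J$.

Insert the $h$ of iterate $l$ into (17) at iterate $l'$. For $l,l'\in\{k,k+1\}$ this gives

$$\sum_{i\in J}p_i^lm_i^{l'}=\tau_l\tau_{l'}(z^l)^\top Hz^{l'}+O(\mu_k^{3/2}).$$

Let $D=\tau\|z\|_H$. The case $l=l'=k$ gives the first bound below. The two mixed cases, with (6), $t\ge0$, and Cauchy–Schwarz, give the second:

$$D^2\ge(\beta\nu-o(1))\mu,\qquad2DD^+\ge(\beta\nu-o(1))\mu.$$

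Now use $|\log\varrho|\le|\varrho-1|/\sqrt\varrho$ and (7):

$$\Big(\log\frac{\|z^+\|_H}{\|z\|_H}\Big)^2\le\frac{\|z^+-z\|_H^2}{\|z\|_H\|z^+\|_H}=\frac\Delta{\rho_NDD^+}\le\frac{u_N+t_N}{DD^+}\le\frac4{\beta^2\nu}+o(1).$$

On the other hand, $\|z\|_H=D/\tau$ is eventually at least a positive constant times $\mu^{-1/2}$. Summing over the steps gives

$$\tfrac12\log(1/\mu_K)\le\Big(\frac2{\beta\sqrt\nu}+o(1)\Big)K.\qquad∎$$

Theorem 4 bounds the time to reach a small gap. It does not bound the first time at which the test $\tau<\kappa$ holds.

## V. Examples

### A. Regular and infeasible families

Let $n_b=0$, and let $Q$ have its spectrum in a fixed compact subinterval of $(0,\infty)$. Choose complementary $z^*,v^*\ge0$ with bounded entries that satisfy condition 3 of Definition 2. Then $c=v^*-Qz^*$ gives a regular QP, with $\tilde z=e$ and $L$ independent of $n$.

For a random example, take $Q=I$ and $c$ standard Gaussian. Then $z^*=\max(-c,0)$, and by the law of large numbers the QP is $3$-regular with probability tending to one.

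The single constraint $-z_1\ge1$ makes (1) infeasible, with $\nu=n-2$. For $n\ge3$ and every $Q\succ0$ and $c$, Theorem 4 forces each $\beta$-balanced run to take at least $(\beta\sqrt{n-2}/4-o(1))\log(1/\epsilon)$ steps as $\epsilon\to0$.

### B. Reweighting the last pair

Suppose the QP consists of $m$ independent copies of a QP with $p$ constraints, so that $n=mp$. Modify the method by starting from $\kappa=m$ and multiplying the target for $\tau\kappa$ by $m$.

After $\kappa$ and the last row of each equation in (3) are divided by $m$, these equations coincide with those of a single copy. By (5), the modified method can multiply the gap by $1-0.414213/\sqrt{p+1}$ in each step. For fixed $p$, it needs only $O(\log(n/\epsilon))$ steps.

For example, copies of $Q=I_2$, $c=(1,-1)^\top$ form a $2$-regular QP with $\sigma=2$. The modified method needs $O(\log(n/\epsilon))$ steps on it. By Theorem 2(b), every $\beta$-wide standard run needs $\Omega(\sqrt n)$ steps for fixed $\beta$ and small $\epsilon$.

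Table I evaluates the formulas for the QP of Theorem 1, where $p=1$. Without homogenization, a full affine-scaling step maps $x=s$ to $x/2$ and divides the gap by four.

**Table I.** Iteration counts from the formulas, for $n=10^4$ and $\epsilon=10^{-6}$.

| Method | Iterations |
|---|---|
| EIQP | 5548 |
| Any standard run | at least 1158 |
| Last pair weighted by $n$ | 69 |
| Affine scaling without homogenization | 17 |

## VI. Conclusion

Under the nonlinear slack update, the whole quadratic remainder of a step is subtracted from $\tau\kappa$. This makes the EIQP certificate tight up to a constant factor among standard runs, including its logarithmic term. It also makes the factor $\sqrt n$ unavoidable for balanced runs on every regular QP.

These bounds concern the iteration (3)–(4), not all QP algorithms, and the mechanism disappears when $Q=0$. A faster adaptive version of EIQP must therefore change more than its step sizes, for example the weight of the last pair. Section V shows that this works for replicated problems. Whether it works for all regular QPs remains open.
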